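# Resampling Is Tempering: Dimension-Free Asymptotics of Biased Alpha-Divergence Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical algorithms for alpha-divergence minimization normalize $K$ importance weights at each step. The resulting bias vanishes as $K\to\infty$, but in high dimension this regime is out of reach. We describe the bias for all sample sizes and all dimensions, for smooth strongly log-concave targets. We first prove that importance resampling moves along the geometric path from the proposal to the target and stops at Kullback-Leibler distance $\log K$, unless it reaches its destination earlier. The error, in Wasserstein distance, is bounded independently of $K$ and of the dimension. We deduce that biased moment matching with Gaussian families minimizes an alpha-divergence of a different order $\alpha_K$, which we identify. Whenever its iterates stay bounded and well conditioned, they end up within a constant Kullback-Leibler divergence of the minimizer of order $\alpha_K$. The constant does not depend on $\alpha$, $K$ or the dimension. A safeguarded version reaches this accuracy with no stability assumption, in polynomially many iterations.

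## 1 Introduction

Variational Inference with alpha-divergences aims to correct the underestimation of variance caused by the exclusive Kullback-Leibler (KL) divergence. With exponential families, the monotonic algorithm of [8] repeatedly moves the moments of the approximation $q$ toward those of the normalized geometric average $q^\alpha p^{1-\alpha}$, where $p$ is the target. In practice these moments are estimated by self-normalized importance sampling with $K$ draws from $q$.

Bertholom, Douc and Roueff [1] analyzed the exact algorithm and an unbiased stochastic variant. The self-normalized algorithm was the fastest in their toy experiments and needed the least tuning, but its bias put it outside their theory. Removing the bias has a high price, since the usual unbiased estimators can have a signal-to-noise ratio exponentially small in the dimension [13]. This leaves a basic question: what does the biased algorithm compute?

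We show that, up to a bounded error, self-normalization changes the order of the divergence and nothing else. After some background (Section 2), we identify the output of importance resampling for every $K\ge2$ (Section 3). This result concerns any pair of smooth strongly log-concave densities. In Section 4 we use it to locate the limit points of the biased algorithm and to obtain a polynomial-time guarantee. Section 5 treats the sample-based Variational Rényi bound, and Section 6 gives an example in closed form. All proofs are in Appendix B.

**Related work** The analysis in [14] treats self-normalization as an error term controlled by the sample size. Geffner and Domke [12] observed that biased methods are drawn toward the exclusive KL solution in high dimension. The works [7, 9] study importance-weighted bounds and their gradients as $K\to\infty$ and in regimes where the weights collapse. Chatterjee and Diaconis [5] showed that about $\exp \mathrm{KL}(p\|q)$ samples are necessary and sufficient for importance sampling. Our Theorem 1 says what is returned below this threshold.

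The idea that a finite sample freezes at an intermediate temperature comes from Derrida's random energy model [10], whose free energy suggests our Lyapunov function. The closest rigorous statement we know is due to Yang et al. [20]. For memoryless sources of length $d$ and exponentially many candidates, they show that best-of-$K$ selection is within $o(d)$ of an exponential tilt in KL divergence. Classical equivalence of ensembles [11] also relies on independence. We assume no product structure and obtain a bounded error in Wasserstein distance. Our convexity argument for the exact objective follows the proof of the B-theorem [6].

## 2 Self-normalized alpha-divergence minimization

**Divergences and geometric averages.** For probability densities $p,q$ on $\mathbb R^d$, let

$$D_a(q\|p)=\frac1{a-1}\log\int q^ap^{1-a},\qquad \varphi_q^a=\frac{q^ap^{1-a}}{\int q^ap^{1-a}} .\tag{1}$$

For $a\in(0,1)$, minimizing the alpha-divergence of order $a$ amounts to minimizing $J_a(q)=D_a(q\|p)/a$. We set $J_0(q)=\mathrm{KL}(p\|q)$. The limit $a\to1$ gives the exclusive KL divergence. Throughout, the user fixes $\alpha\in[0,1)$ and an integer $K\ge2$, and we write $\beta=1-\alpha$.

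**Gaussian exponential families.** Let $\mathcal A$ be the space of symmetric matrices that commute with a given closed group of orthogonal matrices. Examples are all symmetric matrices, block-diagonal matrices, diagonal matrices, and multiples of the identity. The orthogonal projection $\Pi$ onto $\mathcal A$ symmetrizes a matrix and averages its conjugates over the group. We consider

$$\mathcal Q=\{\mathcal N(m,\Sigma): m\in\mathbb R^d,\ \Sigma\in\mathcal A,\ \Sigma\succ0\}.$$

This is an exponential family with sufficient statistic $S(y)=(y,\Pi(yy^\top))$. We denote by $\mathcal Q_B$ the subset where $B^{-1}I\preceq\Sigma\preceq BI$.

**The biased algorithm.** Given $q$, draw $y_1,\dots,y_K$ independently from $q$ and set

$$\bar w_i=\frac{(p/q)^{\beta}(y_i)}{\sum_{j=1}^K(p/q)^{\beta}(y_j)} .\tag{2}$$

With $\mu_t=\mathbb E_{q_t}[S]$ and fresh draws from $q_t$, recursion (9) of [1] reads

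$$\mu_{t+1}=\mu_t+\gamma_t\Big[\sum_{i=1}^K\bar w_iS(y_i)-\mu_t\Big].\tag{3}$$

For $\alpha=0$, this is the natural-gradient form of the wake-phase update of reweighted wake-sleep [2].

## 3 Resampling is tempering

In this section $q$ need not be Gaussian. Define two probability measures $\pi_q$ and $\tilde\pi_q$ by

$$\mathbb E_{\pi_q}[\psi]=\mathbb E\sum_i\bar w_i\,\psi(y_i),\qquad \mathbb E_{\tilde\pi_q}[\psi]=\frac1{\omega_q}\,\mathbb E\sum_i\bar w_i(1-\bar w_i)\,\psi(y_i),\tag{4}$$

where $\omega_q=\mathbb E\sum_i\bar w_i(1-\bar w_i)$. The first is the law of a resampled point. The second uses the weights of the doubly reparameterized wake update [18]. The quantity $\mathrm{KL}(\varphi_q^a\|q)$ is nonincreasing in $a$ and vanishes at $a=1$. Let

$$a(q)=\min\{a\in[\alpha,1]:\ \mathrm{KL}(\varphi^a_q\|q)\le\log K\}.\tag{5}$$

**Theorem 1** (Resampling is tempering)**.** *Suppose that $-\log p$ and $-\log q$ are of class $\mathcal C^2$, with Hessians between $L^{-1}I$ and $LI$. There is a constant $C$, depending only on $L$, such that for all $d\ge1$, $K\ge2$ and $\alpha\in[0,1)$,*

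$$W_2\big(\pi_q,\varphi_q^{a(q)}\big)\le C\qquad\text{and}\qquad W_2\big(\tilde\pi_q,\varphi_q^{a(q)}\big)\le C .$$

The endpoints of the geometric path are typically at distance of order $\sqrt d$. Thus, even when one weight dominates all the others, the resampled point has a prescribed law on that path, up to a squared error of order $1/d$ per coordinate.

The order of the error is optimal. Take $\alpha=0$, $q=\mathcal N(0,1)$ and $p=\mathcal N(s,1)$. As $s\to\infty$, the law $\pi_q$ tends to that of the maximum of $K$ standard normal variables, whose variance vanishes as $K\to\infty$. Every $\varphi_q^a$ has variance one, so $C\ge1$. In this example the total variation distance between the two laws tends to one.

The main step of the proof is a dimension-free equivalence of ensembles. Conditioning $\varphi_q^a$ on a thin level set of the log-weight, near its mean, moves this measure by only $O(1)$ in $W_2$, although the entropy cost can be of order $\log d$. To prove it, we transport one level set to another. The time along the transport can be read off the log-weight, and this information cancels the entropy cost.

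## 4 Asymptotics of the biased algorithm

### 4.1 The effective order

**Assumption (H1)** (Target)**.** We have $p=e^{-U}$, where $U$ is of class $\mathcal C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. We denote by $y_\star$ the mode of $p$, and we fix $B\ge\kappa$.

**Proposition 1.** *Assume (H1). For each $a\in[0,1)$, the function $J_a$ has a unique stationary point $q^a$ in $\mathcal Q$. It is the global minimizer, and its covariance lies between $\kappa^{-1}I$ and $I$. The function*

$$k(a)=\mathrm{KL}\big(\varphi^a_{q^a}\,\|\,q^a\big)$$

*is continuous and nonincreasing, and tends to $0$ as $a\to1$.*

We define the *effective order* by

$$\alpha_K=\min\{a\in[\alpha,1):\ k(a)\le\log K\}.\tag{6}$$

If $\log K\ge k(\alpha)$, then $\alpha_K=\alpha$. Otherwise $k(\alpha_K)=\log K$, and lowering $\alpha$ has no effect on $\alpha_K$.

### 4.2 Convergence results

**Assumption (C0)** (Gains)**.** The deterministic gains satisfy $\gamma_t\in(0,1)$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

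As in [1], let $\Xi(\mathsf M)$ be the event that $q_t\in\mathsf M$ for all large $t$.

**Theorem 2** (Limit points)**.** *Assume (H1) and (C0), and construct $(q_t)$ by (3).*

*(i) There is a constant $C$, depending only on $\kappa$ and $B$, such that for every compact set $\mathsf M\subset\mathcal Q_B$,*

$$\limsup_{t\to\infty}\ \mathrm{KL}\big(q_t\,\|\,q^{\alpha_K}\big)\le C\qquad\text{almost surely on }\Xi(\mathsf M).$$

*(ii) There are $\alpha_0<1$ and $d_0$, depending only on $\kappa$, with the following property. Suppose that $\alpha\ge\alpha_0$, or that $\mathcal Q$ is isotropic and $d\ge d_0$. Then there is a compact set $\mathsf M\subset\mathcal Q_{2\kappa}$ such that $\mathbb P(\Xi(\mathsf M))\to1$ as $q_0\to q^{\alpha_K}$ and $\sum\gamma_t^2\to0$.*

Part (i) is conditional on stability, like [1, Theorem 2]. Part (ii) shows that the condition can be met for every $K$, with $B$ independent of the dimension.

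The condition disappears if we add three safeguards: mini-batching, a smaller covariance gain, and eigenvalue clipping (used for Gaussian Variational Inference in [16]). At $q_t=\mathcal N(m_t,\Sigma_t)$, put $z_i=\Sigma_t^{-1/2}(y_i-m_t)$. Let $(\hat u_t,\hat A_t)$ be the average of $n$ independent copies of

$$\Big(\sum_i\bar w_iz_i,\ \ \Pi\sum_i\bar w_iz_iz_i^\top-I\Big).$$

Each copy normalizes its own $K$ weights, so the bias is that of (3). Set

$$m_{t+1}=m_t+\gamma\,\Sigma_t^{1/2}\hat u_t,\qquad \Sigma_{t+1}=\mathrm{clip}\big(\Sigma_t+\varepsilon\gamma\,\Sigma_t^{1/2}\hat A_t\Sigma_t^{1/2}\big),\tag{7}$$

where $\mathrm{clip}$ projects the eigenvalues onto $[B^{-1},B]$.

**Theorem 3** (Polynomial time)**.** *Assume (H1). There are constants $\varepsilon\in(0,1]$ and $C$, depending only on $\kappa$ and $B$, and an absolute exponent $j$, such that the following holds. Let $q_0\in\mathcal Q_B$ and $\delta\in(0,1)$, and put*

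$$\Gamma=C\big(d+|m_0-y_\star|^2+\beta^{-1}\big)^j .$$

*If $0<\gamma\le1/\Gamma$, $T\ge\Gamma/\gamma$ and $n\ge\Gamma T/\delta$, then the iterates of (7) satisfy $\mathrm{KL}(q_T\|q^{\alpha_K})\le C$ with probability at least $1-\delta$.*

With the extreme choices of $\gamma$, $T$ and $n$, the number of evaluations of the unnormalized target is $K$ times a polynomial. The accuracy should be compared with the divergence between minimizers of two different orders, which is typically proportional to $d$.

Both theorems use the statement about $\tilde\pi_q$ in Theorem 1. The drift of (3) carries a factor $\omega_q$, which is small when the weights collapse, so an $O(1)$ error on the moments of $\pi_q$ could exceed the drift itself. Integration by parts extracts this factor and leaves an expectation under $\tilde\pi_q$.

## 5 The sample-based Variational Rényi bound

The other biased method considered in [1] is the gradient estimator of [17]. Its expectation is the gradient of the VR-IWAE bound [7],

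$$\mathcal L_K(q)=\frac1\beta\,\mathbb E\log\frac1K\sum_{i=1}^K(p/q)^\beta(y_i).$$

It leads to the same solution.

**Corollary 1.** *Assume (H1) and $\alpha>0$. Every stationary point $q\in\mathcal Q_B$ of $\mathcal L_K$ on $\mathcal Q$ satisfies $\mathrm{KL}(q\|q^{\alpha_K})\le C$, where $C$ depends only on $\kappa$, $B$ and $\alpha$.*

## 6 An example in closed form

Let $p$ be the product of $d/2$ centered bivariate Gaussians with precision matrix $\left(\begin{smallmatrix}1&\vartheta\\ \vartheta&1\end{smallmatrix}\right)$, where $0<\vartheta<1$. Assumption (H1) holds after rescaling. Let $\mathcal Q$ be the diagonal family.

By symmetry, $q^a=\mathcal N(0,sI)$. Relative to $sI$, the covariance of $\varphi^a_{q^a}$ has eigenvalues $[a+(1-a)s(1\pm\vartheta)]^{-1}$. Moment matching forces them to equal $1\mp x$ for some $x\in(0,\vartheta]$. Solving gives

$$a=\frac{1-x/\vartheta}{1-x^2},\qquad s=\frac1{1-\vartheta x},\qquad k(a)=-\frac d4\log(1-x^2).$$

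When $\log K\le k(\alpha)$, the variance of $q^{\alpha_K}$ is therefore

$$s=\Big(1-\vartheta\sqrt{1-K^{-4/d}}\Big)^{-1}.$$

The table evaluates these formulas for $\vartheta=0.9$, $d=1000$ and $\alpha=1/2$. The exclusive KL solution has variance $1$, and the true marginal variance is $5.26$.

| $K$ | $10$ | $10^3$ | $10^9$ | $10^{55}$ |
|---|---|---|---|---|
| $\alpha_K$ | 0.90 | 0.84 | 0.75 | 0.50 |
| $s$ | 1.09 | 1.17 | 1.34 | 2.29 |

## 7 Conclusion

For smooth strongly log-concave targets, a budget of $K$ self-normalized samples acts as an entropy budget of $\log K$ along the geometric path. It determines the output of importance resampling and the limit of biased alpha-divergence minimization, up to errors that are uniform in $K$, $\alpha$ and the dimension. We have not tracked the dependence of the constants on the condition number. We also do not claim that (3) converges to a single point, and its global stability without safeguards remains open.

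## A Table of notation

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product |
| $\lVert\cdot\rVert$ | Operator norm |
| $c$, $C$ | Positive constants that may change from line to line. They depend only on $L$ in B.1, and only on $\kappa$ and $B$ afterwards. |
| $x\lesssim y$, $x\asymp y$ | $x\le Cy$, and $x\lesssim y\lesssim x$ |
| $O(x)$ | A vector or matrix with $\lvert\cdot\rvert\lesssim x$ |
| $r$ | $\log K$ |
| $\Delta(q,q')^2$ | $\lvert m-m'\rvert^2+\lvert\Sigma-\Sigma'\rvert^2$. On $\mathcal Q_B$, it is comparable to the KL divergence. |

## B Proofs

**Preliminaries.** Let $\varphi=e^{-H}$ be a probability density with $\nabla^2H\succeq\lambda I$, $\lambda>0$. We use the following standard facts.

**(F1)** The Poincaré and Talagrand inequalities hold [4, 19]:

$$\mathrm{Var}_\varphi\psi\le\lambda^{-1}\mathbb E_\varphi|\nabla\psi|^2,\qquad W_2^2(\rho,\varphi)\le2\lambda^{-1}\mathrm{KL}(\rho\|\varphi).$$

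If $0\prec H_0\preceq\nabla^2H\preceq H_1$ for constant matrices $H_0,H_1$, the Cramér-Rao and Brascamp-Lieb inequalities give $H_1^{-1}\preceq\mathrm{Cov}(\varphi)\preceq H_0^{-1}$.

**(F2)** Let $(Y_0,Y_1)$ be an optimal coupling of $\rho_0$ and $\rho_1$, and let $\rho_s$ be the law of $Y_s=(1-s)Y_0+sY_1$. Then

$$\mathrm{KL}(\rho_s\|\varphi)\le(1-s)\mathrm{KL}(\rho_0\|\varphi)+s\,\mathrm{KL}(\rho_1\|\varphi)-\tfrac\lambda2s(1-s)W_2^2(\rho_0,\rho_1).$$

If $\rho_0\le A\varphi$ and $\rho_1\le A\varphi$ for a number $A$, then $\rho_s\le A\varphi$ [19, Chapters 17 and 19].

**(F3)** Let $(\mathsf B_s)$ be a Brownian motion, and let $\mathcal H$ be the Hilbert space of progressively measurable drifts with $|u|_{\mathcal H}^2=\mathbb E\int_0^1|u_s|^2ds<\infty$. If $\psi$ is continuous with at most quadratic growth and $\mathbb Ee^{\psi(\mathsf B_1)}<\infty$, then [3, 15]

$$\log\mathbb Ee^{\psi(\mathsf B_1)}=\sup_{u\in\mathcal H}\Big\{\mathbb E\,\psi\Big(\mathsf B_1+\int_0^1u_s\,ds\Big)-\tfrac12|u|_{\mathcal H}^2\Big\}.$$

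We also need the following form of the refined Poincaré inequality of [6]:

$$\mathrm{Var}_\varphi\psi\le\lambda^{-1}\Big(|\mathbb E_\varphi\nabla\psi|^2+\tfrac12\mathbb E_\varphi|\nabla\psi-\mathbb E_\varphi\nabla\psi|^2\Big).\tag{8}$$

To see it, let $\mathsf Lw=\operatorname{div}\nabla w-\nabla H\cdot\nabla w$ for $w\in\mathcal C_c^\infty$. Bochner's formula and (F1), applied to the coordinates of $\nabla w$, give

$$\mathbb E(\mathsf Lw)^2\ge\lambda|\mathbb E\nabla w|^2+2\lambda\,\mathbb E|\nabla w-\mathbb E\nabla w|^2 .$$

Since $\mathrm{Cov}(\psi,-\mathsf Lw)=\mathbb E[\nabla\psi\cdot\nabla w]$, Cauchy-Schwarz bounds the square of this covariance by $\mathbb E(\mathsf Lw)^2$ times the right side of (8). The functions $\mathsf Lw$ are dense among centered functions in $L^2(\varphi)$ [6], which proves (8).

### B.1 Proof of Theorem 1

Let $f=\beta\log(p/q)+\text{const}$, with $\mathbb E_qf=0$. Let $\sigma^2=\mathrm{Var}_qf$. If $\sigma=0$, all the laws in the theorem equal $q$, so we assume $\sigma>0$. Put

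$$\Lambda(t)=\log\mathbb E_qe^{tf},\qquad\varphi_t=e^{tf-\Lambda(t)}q,\qquad\eta=1/(4L^2).$$

We have $\|\nabla^2f\|\le L$. For $t\in[-2\eta,1+2\eta]$, the Hessian of $-\log\varphi_t$ lies between $(2L)^{-1}I$ and $2LI$. Moreover $\varphi_q^{a(q)}=\varphi_\theta$, where $\theta$ is the largest $t\in[0,1]$ with $\mathrm{KL}(\varphi_t\|q)\le r$.

**Lemma 1.** *For $s,t\in[-2\eta,1+2\eta]$, we have $\Lambda''(t)\asymp\sigma^2$. Consequently,*

$$\mathrm{KL}(\varphi_s\|\varphi_t)\asymp\sigma^2(s-t)^2,\qquad W_2(\varphi_s,\varphi_t)\lesssim\sigma|s-t| .\tag{9}$$

*Proof.* Apply (F3) to $\psi(y)=|y|^2/2+\log q(y)+tf(y)$. Up to a fixed additive constant, $\Lambda(t)=\sup G_t$, where $G_t=G_0+tF$ and $F(u)=\mathbb Ef(\mathsf B_1+\int_0^1u)$. The second derivative of $-G_t$ in a direction $w\in\mathcal H$ is

$$|w|_{\mathcal H}^2-\mathbb E|\bar w|^2+\mathbb E\big[\bar w^\top(-\nabla^2\log\varphi_t)\,\bar w\big],\qquad\bar w=\int_0^1w .$$

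Since $\mathbb E|\bar w|^2\le|w|^2_{\mathcal H}$, this lies between $(2L)^{-1}|w|_{\mathcal H}^2$ and $2L|w|_{\mathcal H}^2$. So $G_t$ is smooth and strongly concave, and has a unique maximizer $u^t$. As $\nabla G_t(u^s)=(t-s)\nabla F(u^s)$, we get

$$\Lambda(t)-\Lambda(s)-(t-s)F(u^s)\asymp(t-s)^2|\nabla F(u^s)|_{\mathcal H}^2,\qquad|u^t-u^s|_{\mathcal H}\asymp|t-s|\,|\nabla F(u^s)|_{\mathcal H}.$$

The first relation gives $\Lambda''(s)\asymp|\nabla F(u^s)|^2_{\mathcal H}$. Exchanging $s$ and $t$ in the second gives $|\nabla F(u^s)|_{\mathcal H}\asymp|\nabla F(u^t)|_{\mathcal H}$. Hence $\Lambda''(t)\asymp\Lambda''(0)=\sigma^2$.

Finally, $\mathrm{KL}(\varphi_s\|\varphi_t)=\Lambda(t)-\Lambda(s)-(t-s)\Lambda'(s)$, and (9) follows by (F1). ∎

**Lemma 2** (Equivalence of ensembles)**.** *There is $\sigma_0=\sigma_0(L)$ such that the following holds when $\sigma\ge\sigma_0$. Let $t\in[-\eta,1+\eta]$, $\varphi=\varphi_t$ and $x=\Lambda'(t)$.*

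*(a) For every interval $J$ of length one, $\varphi(f\in J)\lesssim1/\sigma$.*

*(b) If moreover $J\subset[x-1,x+1]$, then $\varphi(f\in J)\gtrsim1/\sigma$.*

*(c) If a probability measure $\rho\lesssim\sigma\varphi$ is supported on $\{|f-x|\le1\}$, then $W_2(\rho,\varphi)\lesssim1$.*

*Proof.* By Lemma 1, the variable $(f-x)/\sigma$ is centered under $\varphi$, has variance of order one, and satisfies $\mathbb E_\varphi e^{\pm(f-x)/\sigma}\lesssim1$. By Hölder's inequality its positive and negative parts have means $\gtrsim1$. The Paley-Zygmund and Chebyshev inequalities then give $c_0,C_0>0$ such that both sets

$$A_\pm=\{c_0\sigma\le\pm(f-x)\le C_0\sigma\}$$

have $\varphi$-mass at least $c_0$. Each of them meets at most $C\sigma$ of the slabs $\{i\le f<i+1\}$, $i\in\mathbb Z$. Call such a slab *heavy* if its mass is at least $c_1/\sigma$. For small $c_1$, the heavy slabs meeting $A_+$ have total mass at least $c_0/2$, and likewise for $A_-$.

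Let $\rho_0,\rho_1$ have finite entropy relative to $\varphi$, with $\rho_i$ supported on $\{|f-x_i|\le1\}$ and $x_0\ne x_1$. Put $W=W_2(\rho_0,\rho_1)$. We claim that

$$cW^2-\log(1+W^2)\le\tfrac12\mathrm{KL}(\rho_0\|\varphi)+\tfrac12\mathrm{KL}(\rho_1\|\varphi)-\log|x_1-x_0|+C.\tag{10}$$

Use the notation of (F2), and let $\mathsf S$ be uniform on $[0,1]$ and independent of $(Y_0,Y_1)$. The bound on $\nabla^2f$ gives

$$|f(Y_s)-(1-s)x_0-sx_1|\le1+L|Y_1-Y_0|^2 .$$

Thus $\hat{\mathsf S}=(f(Y_{\mathsf S})-x_0)/(x_1-x_0)$ satisfies $\mathbb E|\mathsf S-\hat{\mathsf S}|\le(1+LW^2)/|x_1-x_0|$. Write $\mathrm I$ for mutual information and $\mathrm h$ for differential entropy. Then

$$\int_0^1\mathrm{KL}(\rho_s\|\varphi)\,ds\ \ge\ \mathrm I(\mathsf S;Y_{\mathsf S})\ \ge\ -\mathrm h(\mathsf S-\hat{\mathsf S})\ \ge\ -\log\big(2e\,\mathbb E|\mathsf S-\hat{\mathsf S}|\big).$$

The last step holds because Laplace laws maximize entropy given the first absolute moment. Integrating (F2) over $s$ proves (10).

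*(a)* Assume $\varphi(f\in J)>0$ and let $\rho_0=\varphi(\cdot\,|f\in J)$. Let $\rho_1$ be $\varphi$ conditioned on a heavy slab, chosen on the side of $x$ opposite to the center of $J$. Then $|x_1-x_0|\gtrsim\sigma$ and $\mathrm{KL}(\rho_1\|\varphi)\le\log\sigma+C$. The left side of (10) is bounded below, so $-\log\varphi(f\in J)\ge\log\sigma-C$.

*(c)* Take $\rho_0=\rho$, and let $\rho_1$ be $\varphi$ conditioned on any heavy slab meeting $A_+$. The terms in $\log\sigma$ cancel in (10), so $W\lesssim1$. Let $A$ be the union of these slabs. By convexity of $W_2^2$, we get $W_2(\rho,\varphi(\cdot|A))\lesssim1$. Since $\varphi(A)\ge c_0/2$, (F1) gives $W_2(\varphi(\cdot|A),\varphi)\lesssim1$.

*(b)* Take $\rho_0=\varphi(\cdot|A_-)$ and $\rho_1=\varphi(\cdot|A_+)$. By (F1), $|Y_1-Y_0|\le C$ with probability at least $1/2$. On this event, $s\mapsto f(Y_s)$ crosses $J$, and its derivative is bounded by $2C_0\sigma+LC^2\lesssim\sigma$. It therefore spends time $\gtrsim1/\sigma$ in $J$. By (F2), $\rho_s\le\varphi/c_0$, so

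$$\varphi(f\in J)\ge c_0\int_0^1\rho_s(f\in J)\,ds\gtrsim1/\sigma .\qquad∎$$

Define the convex Lipschitz function

$$R(x)=\max_{t\in[-\eta,1+\eta]}\{tx-\Lambda(t)\}\ \ge0,$$

and let $\mathcal X=\Lambda'([-\eta,1+\eta])$. By Lemma 1, $\mathcal X$ contains $[-c\sigma^2,\Lambda'(1)+c\sigma^2]$, and $R''\asymp\sigma^{-2}$ on $\mathcal X$. Also $R'(\Lambda'(t))=t$ and $R(\Lambda'(t))=\mathrm{KL}(\varphi_t\|q)$.

Let $\sigma\ge\sigma_0$, let $J$ be a unit interval and let $x\in J$. Changing measure to the $\varphi_t$ that attains $R(x)$ and applying Lemma 2, we obtain

$$q(f\in J)\lesssim\sigma^{-1}e^{-R(x)},\qquad\text{and}\qquad q(f\in J)\asymp\sigma^{-1}e^{-R(x)}\ \text{ if }x\in\mathcal X .\tag{11}$$

*Proof of Theorem 1.* Put $f_i=f(y_i)$ and $M=\log\sum_{i\ge2}e^{f_i}$, and define

$$g(x)=K\,\mathbb E\frac{e^x}{e^x+e^M}.$$

By exchangeability, $\pi_q=g(f)\,q$, $\tilde\pi_q=g'(f)\,q/\omega_q$ and $\omega_q=\mathbb E_qg'(f)$. We have $0<g'\le g$ and $|g''|\le g'$, so $\log g$ and $\log g'$ are $1$-Lipschitz. Let $\rho$ denote either $\pi_q$ or $\tilde\pi_q$. We enlarge $\sigma_0$ when needed.

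*Step 1: the normalizing constant.* We show that

$$\omega_q\gtrsim\frac1{1+\sigma^2}\qquad\text{and}\qquad\omega_q\gtrsim\frac1{\sqrt K(1+\sigma)} .\tag{12}$$

Let $X_i=f_i+G_i$, with independent standard Gumbel variables $G_i$. Let $\Phi$ be the distribution function of $X_1$, and let $X^*=\max_iX_i$. The Gumbel-max identity gives $g(x)=K\,\mathbb E\,\Phi(x+G_1)^{K-1}$. Hence, for every interval $J$,

$$\omega_q=K(K-1)\int\Phi^{K-2}(\Phi')^2\ \ge\ \frac12\int\big(K\Phi^{K-1}\Phi'\big)^2\ \ge\ \frac{\mathbb P(X^*\in J)^2}{2|J|}.$$

The second bound in (12) follows from $\mathbb E(X^*)^2\lesssim K(1+\sigma^2)$.

For the first, note that $X^*-r$ has the law of $\log(K^{-1}\sum_ie^{f_i})+G_1$. By Markov's inequality, the logarithm exceeds $\Lambda(1)+3$ with probability at most $e^{-3}$. By Jensen's and Chebyshev's inequalities, it is below $-4\sigma$ with probability at most $1/16$. Since $\Lambda(1)\lesssim\sigma^2$, some interval of length $\lesssim1+\sigma^2$ contains $X^*$ with probability at least $1/2$.

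*Step 2: a crude bound.* Each $f_i$ is at least $-2\sigma$ with probability at least $3/4$. By Hoeffding's inequality, at least half of $f_2,\dots,f_K$ have this property, except with probability $e^{-(K-1)/8}$. So $g(x)\le Ke^{-(K-1)/8}+4e^{x+2\sigma}$. With (12), this gives

$$\rho\le e^{C(1+\sigma^2)}(\varphi_0+\varphi_1).\tag{13}$$

For a measurable set $E$, write $\mathbb 1_E\,\rho=\epsilon_0\rho_0+\epsilon_1\rho_1$, with probability measures $\rho_i$ satisfying $\epsilon_i\rho_i\le e^{C(1+\sigma^2)}\varphi_i$. Then $\epsilon_i\mathrm{KL}(\rho_i\|\varphi_i)\lesssim1+\epsilon_i\sigma^2$. By (F1), (9) and convexity of $W_2^2$,

$$\rho(E)\,W_2^2\big(\rho(\cdot|E),\varphi_\theta\big)\lesssim1+\rho(E)\,\sigma^2 .\tag{14}$$

Taking $E=\mathbb R^d$ proves the theorem when $\sigma\le\sigma_0$. From now on $\sigma\ge\sigma_0$.

*Step 3: the location of the log-weight.* Let $\tau=\Lambda'(\theta)\ge0$. We show that

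$$\mathbb E_\rho(f-\tau)^2\lesssim\sigma^2 .\tag{15}$$

If $\rho=\pi_q$, let $h(x)=\max(-x,0)$ and $\varsigma=1$. If $\rho=\tilde\pi_q$, let $h(x)=|x|$ and $\varsigma=1/\sigma$. In the two cases, $g(x)$ and $g'(x)$ respectively are within a factor $4$ of $K\,\mathbb Ee^{-h(x-M)}$. Define

$$Z(s)=\mathbb E_q\,e^{-h(f-s)},\qquad Z_2(s)=\mathbb E_q\big[(f-\tau)^2e^{-h(f-s)}\big].$$

We must prove that $\mathbb EZ_2(M)\lesssim\sigma^2\,\mathbb EZ(M)$. We have

$$Z(s)\lesssim\varsigma,\qquad Z_2(s)\lesssim\varsigma(\sigma^2+\tau^2+s^2),\qquad\mathbb EZ(M)\gtrsim\varsigma K^{-3/2}.$$

For $\pi_q$ these bounds follow from $h\ge0$ and $\mathbb E_qg(f)=1$. For $\tilde\pi_q$ they follow from (11) and (12). By Lemma 1, we also have $\theta^2\sigma^2\asymp R(\tau)\le r$ and $\tau^2\lesssim\sigma^2r$.

*The event $M<\tau-\sigma$.* On $[\tau-\sigma,\tau-\sigma/2]$ we have $R\le R(\tau)-\theta\sigma/2+C$. Summing (11) over this interval gives

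$$K\,q(f\ge\tau-\sigma)\gtrsim\exp\big(r-R(\tau)+c\sqrt{R(\tau)}\big)\gtrsim e^{c\sqrt r}.$$

For the last step, distinguish whether $R(\tau)\ge r/2$ or not. Since $\exp(-ce^{c\sqrt r})\lesssim e^{-2r}$, we get $q(f<\tau-\sigma)^{K-2}\lesssim K^{-2}$.

On the event considered, $f_3,\dots,f_K$ are all below $\tau-\sigma$, and $|M|\le|f_2|+\tau$. Therefore

$$\mathbb E[Z_2(M);\,M<\tau-\sigma]\lesssim\varsigma\,\sigma^2(1+r)K^{-2}\lesssim\sigma^2\,\mathbb EZ(M).$$

*The event $M\ge\tau-\sigma$.* For $s\ge-2\sigma$, consider the convex function $\psi_s(x)=R(x)+h(x-s)$. Its minimizer is $x_s=\min(s_+,\Lambda'(1))$ for $\pi_q$, and $x_s=\min(s,\Lambda'(1))$ for $\tilde\pi_q$.

The interval $[x_s-\sigma,x_s+\sigma]$ lies in $\mathcal X$, so $\psi_s(x_s\pm\sigma)\ge\psi_s(x_s)+c$. By convexity, $\psi_s$ increases by at least $c$ over every step of length $\sigma$ away from $x_s$. Hence

$$\int\big(\sigma^2+(x-x_s)^2\big)e^{-\psi_s(x)}dx\lesssim\sigma^2\int_{x_s-\sigma}^{x_s+\sigma}e^{-\psi_s(x)}dx .$$

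Since $\psi_s$ is Lipschitz, (11) now yields

$$Z(s)\asymp\sigma^{-1}\int e^{-\psi_s},\qquad Z_2(s)\lesssim\big(\sigma^2+(x_s-\tau)^2\big)Z(s).\tag{16}$$

For $s\ge\tau-\sigma$ we have $-\sigma\le x_s-\tau\le(s-\tau)_+$. If $\theta=1$, then also $x_s\le\tau$, and (15) follows. If $\theta<1$, it remains to show that

$$\mathbb E[Z(M)(M-\tau)_+^2]\lesssim\sigma^2\,\mathbb EZ(M).$$

In this case $\theta\tau-\Lambda(\theta)=r\ge\log2$, so $\theta\gtrsim1/\sigma$. Subadditivity of $x\mapsto x^\theta$ gives $\mathbb Ee^{\theta M}\le Ke^{\Lambda(\theta)}=e^{\theta\tau}$. Thus $\mathbb P(M>\tau+x)\le e^{-\theta x}$, and $\mathbb E(M-\tau)_+^2\lesssim\sigma^2$.

The function $s\mapsto\int e^{-\psi_s}$ is log-concave by Prékopa's theorem, and $Z(-2\sigma)\gtrsim\varsigma\gtrsim\sup Z$ by (11). It follows from (16) that

$$Z(s')\lesssim Z(s)\qquad\text{whenever }-2\sigma\le s\le s' .$$

Let $s_1=\tau+2/\theta$. We have $\mathbb P(-2\sigma\le M\le s_1)\ge1-\frac14-e^{-2}$, so $\mathbb EZ(M)\gtrsim Z(s_1)$. Splitting at $s_1$,

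$$\mathbb E[Z(M)(M-\tau)_+^2]\le\frac4{\theta^2}\,\mathbb EZ(M)+CZ(s_1)\,\mathbb E(M-\tau)_+^2\lesssim\sigma^2\,\mathbb EZ(M).$$

This proves (15).

*Step 4: conclusion.* For an integer $i\in\mathcal X$, write $i=\Lambda'(t_i)$ and $\rho_i=\rho(\cdot\,|\,i\le f<i+1)$. The logarithm of $d\rho/d\varphi_{t_i}$ is a $3$-Lipschitz function of $f$. By Lemma 2(b), $\rho_i\lesssim\sigma\varphi_{t_i}$. Lemma 2(c) and Lemma 1 then give

$$W_2(\rho_i,\varphi_\theta)\lesssim1+\sigma|t_i-\theta|\lesssim1+|i-\tau|/\sigma .$$

On the union $E$ of the remaining slabs, $|f-\tau|\gtrsim\sigma^2$, so $\rho(E)\lesssim\sigma^{-2}$ by (15). Convexity of $W_2^2$, together with (14) and (15), gives

$$W_2^2(\rho,\varphi_\theta)\lesssim1+\sigma^{-2}\,\mathbb E_\rho(f-\tau)^2\lesssim1 .\qquad∎$$

### B.2 Proof of Proposition 1

Given $q=\mathcal N(m,\Sigma)\in\mathcal Q_B$, we work in the coordinates $z=\Sigma^{-1/2}(y-m)$ and put $\ell(z)=\log(p/q)(y)$. Then

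$$I-\kappa\Sigma\preceq\nabla^2\ell\preceq I-\Sigma ,$$

and Appendix B.1 applies in these coordinates with $L=\kappa B$. For $a\in[0,1)$, $b=1-a$ and $\varphi=\varphi_q^a$, define

$$v=\mathbb E_\varphi\nabla\ell,\qquad N=\mathrm{Cov}_\varphi(z,\nabla\ell),\qquad P=\Pi N,\qquad W=\Pi(vv^\top),\qquad V=P+bW .$$

Integration by parts and (F1) give

$$\mathbb E_\varphi z=bv,\qquad(aI+b\kappa\Sigma)^{-1}\preceq\mathrm{Cov}_\varphi(z)=I+bN\preceq(aI+b\Sigma)^{-1}.\tag{17}$$

By the Poincaré inequality, $z$ and $\nabla\ell$ have covariances of operator norm $\lesssim1$ under $\varphi$. Hence $\|P\|\le\|N\|\lesssim1$.

We write tangent vectors as $(\Sigma^{1/2}u,\Sigma^{1/2}A\Sigma^{1/2})$ with $A\in\mathcal A$. The corresponding derivative of $\log q$ is $u\cdot z+\frac12\langle A,zz^\top-I\rangle$. By (17),

$$dJ_a[u,A]=-\big(u\cdot v+\tfrac12\langle A,V\rangle\big).\tag{18}$$

So $q$ is stationary if and only if $v=0$ and $P=0$.

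For random vectors $X$ and $D$, we have $|\mathrm{Cov}(X,D)|^2\le\|\mathrm{Cov}X\|\,\mathbb E|D|^2$. We apply this to the differences in an optimal coupling, using that $\nabla\ell$ is Lipschitz. It shows that every law $\rho$ with $W_2(\rho,\varphi)\lesssim1$ satisfies

$$\mathbb E_\rho z=bv+O(1),\qquad\mathbb E_\rho\nabla\ell=v+O(1),\qquad\mathrm{Cov}_\rho(z,\nabla\ell)=N+O(1).\tag{19}$$

The covariances of $z$ and $\nabla\ell$ under such a $\rho$ also have operator norm $\lesssim1$.

**Lemma 3.** *For $a\in(0,1)$, the function $J_a$ has a unique stationary point $q^a$. It is the global minimizer, its covariance lies between $\kappa^{-1}I$ and $I$, and its mean is within $C\sqrt d$ of $y_\star$. For all $q\in\mathcal Q_B$, uniformly in $a$,*

$$\Delta(q,q^a)^2+|v|^2\lesssim J_a(q)-J_a(q^a)\lesssim|v|^2+|P|^2\lesssim d+|m-y_\star|^2 .$$

*Proof.* At fixed $\Sigma$, the Hessian of $J_a$ in $u$ is $(I-a\,\mathrm{Cov}_\varphi z)/b=I-aN$. Let $\lambda=a+b/B$. By (17), this Hessian is at least $(1-a/\lambda)/b\ge1/B$, and it is bounded above. So $J_a(\cdot,\Sigma)$ has a unique minimizer $m(\Sigma)$, which is smooth in $\Sigma$. With $\bar J(\Sigma)=J_a(m(\Sigma),\Sigma)$,

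$$J_a(m,\Sigma)-\bar J(\Sigma)\asymp|m-m(\Sigma)|^2\asymp|v|^2 .$$

At $m=m(\Sigma)$ we have $\mathbb E_\varphi y=m$ and $\mathbb E_\varphi\nabla U=0$. Hence $|m-y_\star|\le|\nabla U(m)|\le\kappa\,\mathbb E_\varphi|y-m|\lesssim\sqrt d$. Together with $\|P\|\lesssim1$, this gives the last inequality of the lemma.

Next consider the geodesic $\Sigma_t=\Sigma^{1/2}e^{-tA}\Sigma^{1/2}$, and let $\Sigma^{1/2}u$ be the initial velocity of $m(\Sigma_t)$. Since $\mathbb E_\varphi z=0$, differentiating twice at $t=0$ gives

$$b\,\frac{d^2}{dt^2}\bar J(\Sigma_t)=|u|^2+\tfrac12\mathbb E_\varphi|Az|^2-a\,\mathrm{Var}_\varphi\big(u\cdot z-\tfrac12z^\top Az\big).$$

By (8), the variance is at most $\lambda^{-1}(|u|^2+\frac12\mathbb E_\varphi|Az|^2)$. So the second derivative is at least $\mathbb E_\varphi|Az|^2/(2B)\gtrsim|A|^2$.

The set $\{\Sigma\in\mathcal A:B^{-1}I\preceq\Sigma\preceq BI\}$ is geodesically convex, by monotonicity of weighted matrix geometric means. On it, geodesic distance is comparable to Frobenius distance. Thus $\bar J$ is strongly geodesically convex there. As $B$ can be taken arbitrarily large, $\bar J$ is strictly geodesically convex everywhere.

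By (F1), the continuous map $\Sigma\mapsto\Pi\,\mathrm{Cov}_\varphi(y)$, evaluated at $m(\Sigma)$, preserves $\{\Sigma\in\mathcal A:\kappa^{-1}I\preceq\Sigma\preceq I\}$. Brouwer's theorem gives a fixed point $\Sigma^a$, which defines a stationary point. Convexity shows that it is unique and globally optimal, and that

$$|\Sigma-\Sigma^a|^2\lesssim\bar J(\Sigma)-\bar J(\Sigma^a)\lesssim|P(m(\Sigma),\Sigma)|^2 .$$

It remains to check that $P$ is $C$-Lipschitz in $m$ and that $m(\cdot)$ is $C$-Lipschitz. Changing $m$ tilts $\varphi$ linearly and shifts $z$ and $\nabla\ell$ by constants. So the derivative of $\langle A,P\rangle$ in the direction $u$ is

$$a\,\mathrm{Cov}_\varphi\big(u\cdot z,\ (z-bv)^\top A(\nabla\ell-v)\big).$$

By the Poincaré inequality, this is $O(|u||A|)$. By (18), the mixed second derivative of $J_a$ at $(m(\Sigma),\Sigma)$ is then bounded, and the implicit function theorem bounds the derivative of $m(\cdot)$. ∎

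*Proof of Proposition 1.* For $a=0$, the unique stationary point matches the moments of $p$ and is the minimizer. Its covariance bounds follow from (F1). Lemma 3 covers $a>0$.

The points $q^a$ lie in a compact set, and the stationarity equations are continuous in $a$. By uniqueness, $a\mapsto q^a$ is continuous, and so is $k$. By (9) and the Poincaré inequality, $k(a)\lesssim(1-a)^2d$.

For monotonicity, let $\Lambda_q(b)=\log\int q^{1-b}p^b$. The function $\Lambda_\star=\max_q\Lambda_q$ is convex on $(0,1)$, and $x_b=\Lambda'_{q^{1-b}}(b)$ is a subgradient of $\Lambda_\star$ at $b$. Since $k(1-b)=bx_b-\Lambda_\star(b)$, for $b<b'$ we obtain

$$k(1-b')-k(1-b)\ge b\,(x_{b'}-x_b)\ge0 .\qquad∎$$

### B.3 A Lyapunov function

Fix a positive $\alpha'\in[\alpha,1)$ and define

$$\mathcal D(q)=\max_{a\in[\alpha',1)}\Big\{D_a(q\|p)-\frac{r}{1-a}\Big\}.$$

Let $a'(q)=\max(a(q),\alpha')$, $a_\star=\max(\alpha_K,\alpha')$ and $q_\star=q^{a_\star}$. From now on, $b,v,P,W,V$ are evaluated at the order $a'(q)$, and $\mathcal E(q)=|v|^2+|P|^2$.

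**Lemma 4.** *The function $\mathcal D$ has a locally Lipschitz differential, given by*

$$d\mathcal D[u,A]=-a'(q)\big(u\cdot v+\tfrac12\langle A,V\rangle\big).$$

*It is minimized at $q_\star$, and $\mathcal E(q_\star)=0$. If $q,q'\in\mathcal Q_B$ and $\mathcal D(q')\le\mathcal D(q)$, then*

$$\mathcal D(q)-\mathcal D(q_\star)+\Delta(q',q_\star)^2\lesssim\mathcal E(q).$$

*Proof.* The derivative of the expression in braces with respect to $b=1-a$ is

$$\big(r-\mathrm{KL}(\varphi^a_q\|q)\big)/b^2 .\tag{20}$$

So the maximum is attained only at $a'(q)$. Where $a'(q)>\alpha'$, this order solves $\mathrm{KL}(\varphi_q^a\|q)=r$. There, by Lemma 1,

$$\partial_b\,\mathrm{KL}(\varphi_q^a\|q)=b\Lambda_q''(b)\gtrsim\mathrm{KL}(\varphi_q^a\|q)\ge\log2 .\tag{21}$$

Hence $a'(\cdot)$ is locally Lipschitz. The envelope theorem and (18) give the differential.

By Proposition 1 and (6), $a'(q_\star)=a_\star$. Thus $\mathcal E(q_\star)=0$, and for all $q$,

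$$\mathcal D(q)-\mathcal D(q_\star)\ge D_{a_\star}(q\|p)-D_{a_\star}(q_\star\|p)\ge0 .$$

Now let $a=a'(q)$. For every $q'$, the definition of $\mathcal D$ gives

$$\mathcal D(q)-\mathcal D(q')\le a\big(J_a(q)-J_a(q')\big).$$

Taking $q'=q_\star$ and using Lemma 3 bounds $\mathcal D(q)-\mathcal D(q_\star)$. If $\mathcal D(q')\le\mathcal D(q)$, the same inequality gives $J_a(q')\le J_a(q)$, so $\Delta(q',q^a)^2\lesssim\mathcal E(q)$ by Lemma 3. This applies in particular to $q_\star$, and the triangle inequality concludes. ∎

**Choice of $\alpha'$.** For $\Theta\ge Cd$, consider the compact set

$$\mathsf M_\Theta=\{q\in\mathcal Q_B:\ d+|m-y_\star|^2\le\Theta\}.$$

It is convex in $(m,\Sigma)$ and contains every $q^a$. On this set, $\mathrm{Var}_q\ell\lesssim\Theta$. We take $\alpha'=\max(\alpha,1/\Theta)$.

By (9), changing the order by at most $1/\Theta$ moves $\varphi_q^a$ by $O(1)$ in $W_2$. This has two consequences. First, Theorem 1 holds on $\mathsf M_\Theta$ with $a'(q)$ in place of $a(q)$. Second, (19) and Lemma 3 give $\Delta(q^{\alpha_K},q_\star)\lesssim1$. None of the constants depends on $\Theta$.

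**The drift.** Let $q\in\mathsf M_\Theta$, and write $\tilde{\mathbb E}$ for expectation under $\tilde\pi_q$. Put $\tilde v=\tilde{\mathbb E}\nabla\ell$ and $\tilde V=\Pi\,\tilde{\mathbb E}[z\nabla\ell^\top]$. Since $\nabla f=\beta\nabla\ell$, Gaussian integration by parts gives

$$\mathbb E_{\pi_q}z=\beta\omega_q\,\tilde v,\qquad\Pi\,\mathbb E_{\pi_q}[zz^\top]-I=\beta\omega_q\,\tilde V .\tag{22}$$

By Theorem 1 and (19), there is a vector $e=O(1)$ such that

$$\tilde v=v+O(1),\qquad\tilde V=V+\Pi(ev^\top)+O(1).\tag{23}$$

Explicitly, $e=(\tilde{\mathbb E}z-bv)+b(\tilde v-v)$.

**Lemma 5.** *On $\mathsf M_\Theta$, we have $v\cdot\tilde v+\frac12\langle V,\tilde V\rangle\ge c\,\mathcal E(q)-C$.*

*Proof.* Let $Q$ be the left side, and let $E=|v|^2+|P|^2+b^2|W|^2\ge\mathcal E(q)$. We use three elementary bounds:

$$|W|\le|v|^2,\qquad|\langle P,W\rangle|=|v^\top Pv|\lesssim|v|^2,\qquad|Wv|^2\le\|W\|\,v^\top Wv\le|W|^3 .$$

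The second implies $|v|^2+|V|^2\gtrsim E$. Also $|Vv|\lesssim|v|+b|W|^{3/2}$. By (23),

$$Q\ge cE-C\sqrt E-Cb^{-1/2}E^{3/4}.\tag{24}$$

This suffices when $b$ is bounded below, and we now derive a second estimate for small $b$.

Let $\zeta=\beta g''(f)/g'(f)$, so that $|\zeta|\le1$. The log-density of $\tilde\pi_q$ has gradient $-z+\zeta\nabla\ell$. Therefore

$$\tilde{\mathbb E}[z\psi]=\tilde{\mathbb E}[\nabla\psi+\zeta\psi\nabla\ell].\tag{25}$$

The number $\tilde b=\tilde{\mathbb E}\zeta$ is nonnegative, because

$$\mathbb E_qg''(f)=\mathbb E\sum_i\bar w_i(1-\bar w_i)(1-2\bar w_i)=\mathbb E\sum_{i,j,l\text{ distinct}}\bar w_i\bar w_j\bar w_l .$$

Let $X=\nabla\ell-v$, so that $\|\tilde{\mathbb E}[XX^\top]\|\lesssim1$. Taking $\psi=1$ in (25) gives $\tilde{\mathbb E}z=\tilde bv+\tilde{\mathbb E}[\zeta X]$. Comparing with (19), we get $|\tilde b-b|\,|v|\lesssim1$.

For unit vectors $u,u'$, taking $\psi=X\cdot u'$ in (25) gives

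$$(v\cdot u)\,\tilde{\mathbb E}[\zeta X\cdot u']=\tilde{\mathbb E}\big[(z\cdot u)(X\cdot u')-u^\top\nabla^2\ell\,u'-\zeta(X\cdot u)(X\cdot u')\big]=O(1+b|v|).$$

Hence $|v|\,|\tilde{\mathbb E}[\zeta X]|\lesssim1+b|v|$. Substituting in $\tilde V=P+\Pi((\tilde{\mathbb E}z)\tilde v^\top)+O(1)$, we find

$$\tilde V=P+\tilde bW+O(1+b|v|).$$

It follows that

$$Q\ge|v|^2+\tfrac12|P|^2+\tfrac12b\tilde b|W|^2-C\sqrt E-CbE .$$

If $\tilde b\ge b/2$, the sum of the first three terms is $\gtrsim E$. Otherwise $b|v|\lesssim1$, so $b^2|W|^2\lesssim|v|^2$, and the same conclusion holds because $\tilde b\ge0$. Thus $Q\ge cE-C\sqrt E-CbE$. This proves the lemma for $b$ below a small constant, and (24) proves it for the remaining $b$. ∎

Fix a large constant $C_1$, and let

$$\mathcal D_1=\max\{\mathcal D(q):q\in\mathsf M_\Theta,\ \mathcal E(q)\le C_1\}.$$

By Lemma 4 and the bound $\Delta(q^{\alpha_K},q_\star)\lesssim1$,

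$$q\in\mathcal Q_B\ \text{ and }\ \mathcal D(q)\le\mathcal D_1\quad\Longrightarrow\quad\mathrm{KL}(q\|q^{\alpha_K})\lesssim1 .\tag{26}$$

### B.4 Proof of Theorem 2

In the coordinates $(u,A)$ at $q_t$, one step of (3) is

$$u=\gamma_t\sum_i\bar w_iz_i,\qquad A=\gamma_t\Big(\Pi\sum_i\bar w_iz_iz_i^\top-I\Big)-\Pi(uu^\top).$$

By (22), its first-order term has conditional mean $\gamma_t\beta\omega_{q_t}(\tilde v,\tilde V)$. In this proof, primed constants may depend on all parameters, including $d$ and $K$.

*(i)* Choose $\Theta$ with $\mathsf M\subset\mathsf M_\Theta$, and let $Y=(\mathcal D-\mathcal D_1)_+^2$. At a point of $\mathsf M_\Theta$ where $Y>0$, we have $\mathcal E>C_1$, so the left side in Lemma 5 is at least $1$. By Lemma 4, (12) and compactness, the derivative of $Y$ along $\beta\omega_q(\tilde v,\tilde V)$ is at most $-c'Y$ on $\mathsf M_\Theta$.

The gradient of $Y$ is Lipschitz on this convex set. So whenever $q_t,q_{t+1}\in\mathsf M_\Theta$,

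$$Y(q_{t+1})\le(1-c'\gamma_t)Y(q_t)+\epsilon_{t+1},\qquad\epsilon_{t+1}=\gamma_t\xi_{t+1}+\gamma_t^2\xi'_{t+1}.$$

Here $(\xi_t)$ is a martingale increment sequence bounded in $L^2$, and $(\xi_t')$ is bounded in $L^1$. Both are set to zero after any time at which $q_t\notin\mathsf M_\Theta$, for that step only.

By (C0), $\sum\epsilon_t$ converges almost surely. On $\Xi(\mathsf M)$, the sequence $Y'_t=Y(q_t)+\sum_{s>t}\epsilon_s$ eventually satisfies

$$Y'_{t+1}\le(1-c'\gamma_t)Y'_t+o(\gamma_t).$$

Since $\sum\gamma_t=\infty$, we obtain $Y(q_t)\to0$. Every limit point therefore satisfies $\mathcal D\le\mathcal D_1$, and (26) applies.

*(ii)* Take $B=2\kappa$ and $\Theta=Cd$ with $C$ large. Let $\chi$ be a smooth function that vanishes on $[\frac3{4\kappa},\frac54]$, is strictly decreasing to the left of this interval, and is strictly increasing to the right. Put

$$Y=(\mathcal D-\mathcal D_1)_+^2+\operatorname{tr}\chi(\Sigma),\qquad\mathsf M=\{Y\le y_0\}.$$

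The sublevel sets of $\mathcal D$ in $\mathcal Q_B$ are compact by Lemma 3. With (26), it follows that for small $y_0\in(0,1]$ the set $\mathsf M$ is a compact subset of $\mathsf M_\Theta$.

We claim that the derivative of $Y$ along the drift is nonpositive on $\mathsf M$. The first term of $Y$ was treated in (i). In the isotropic case with $d\ge d_0$, (26) confines the variance to within $C/\sqrt d$ of $[\kappa^{-1},1]$ on $\{\mathcal D\le\mathcal D_1\}\cap\mathcal Q_B$. So for small $y_0$, the second term vanishes near $\mathsf M$.

Suppose instead that $\alpha\ge1/2$, so that $\alpha'=\alpha$. We first show that $|v|\lesssim1$ on $\mathsf M$. By Lemma 4, $\mathcal D(q)-\mathcal D(q_\star)\lesssim1$ there. This difference is the sum of two nonnegative terms:

- $D_{\alpha_K}(q\|p)-D_{\alpha_K}(q_\star\|p)$, which by Lemma 3 controls $|v|^2$ evaluated at the order $\alpha_K$;
- the integral of (20) from $1-\alpha_K$ to $b$, which by Lemma 1 is $\gtrsim(a(q)-\alpha_K)^2\,\mathrm{Var}_q\ell$.

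By (9) and (19), $|v|\lesssim1$ at the order $a(q)$ as well.

Now (25) gives $\tilde V=\Pi\,\tilde{\mathbb E}[\nabla^2\ell+\zeta\nabla\ell\nabla\ell^\top]$, with $|\zeta|\le\beta$. The second term has operator norm $\lesssim\beta$, which is at most $1/4$ when $\alpha\ge\alpha_0(\kappa)$. Then

$$\tfrac34I-\kappa\Sigma\preceq\tilde V\preceq\tfrac54I-\Sigma .$$

Therefore $\operatorname{tr}(\chi'(\Sigma)\Sigma\tilde V)\le0$, which proves the claim.

Finally, let $\bar Y=1-(1-Y/y_0)_+^2$, extended by $1$ outside $\mathsf M$. Its gradient in $(m,\Sigma)$ is globally Lipschitz. By the claim, and trivially when $\bar Y(q_t)=1$,

$$\mathbb E[\bar Y(q_{t+1})\,|\,q_t]\le\bar Y(q_t)+C'\gamma_t^2 .$$

By the maximal inequality for nonnegative supermartingales, the probability of ever leaving $\mathsf M$ is at most $\bar Y(q_0)+C'\sum\gamma_t^2$. By (19), $\mathcal E(q^{\alpha_K})\lesssim1$. So $\bar Y(q^{\alpha_K})=0$ when $C_1$ is large, and the result follows. ∎

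### B.5 Proof of Theorem 3

Take $\Theta=C(d+|m_0-y_\star|^2+\beta^{-1})$, and let

$$\mathsf K=\{q\in\mathcal Q_B:\ \mathcal D(q)\le\max(\mathcal D(q_0),\mathcal D_1)\}.$$

By Lemmas 3 and 4, every $q\in\mathsf K$ satisfies $\Delta(q,q_\star)^2\lesssim d+|m_0-y_\star|^2$, with a constant independent of $\Theta$. So for large $C$, the set $\mathsf M_\Theta$ contains all points of $\mathcal Q_B$ within distance $1$ of $\mathsf K$. Also $\mathcal D(q_0)-\mathcal D(q_\star)\lesssim\Theta$. We write $\mathrm{poly}$ for any bound of the form $C\Theta^j$ with an absolute exponent $j$.

*Regularity.* On $\mathsf M_\Theta$, the derivatives of $v$, $V$ and $\mathrm{KL}(\varphi_q^a\|q)$ with respect to $(m,\Sigma,a)$ are built from expectations under $\varphi_q^a$ of functions bounded by fixed polynomials in $\Theta$ and $|z|$. This law is strongly log-concave with $\mathbb E|z|^2\lesssim\Theta$, so the derivatives are at most $\mathrm{poly}$. By (21), $a'(\cdot)$ is $\mathrm{poly}$-Lipschitz. The same then holds for $v$, $V$ and the gradient of $\mathcal D$.

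*Noise.* By (13) and Gaussian concentration, $\mathbb E_{\pi_q}|z|^4\le\mathrm{poly}$. By (12), $\beta\omega_q\ge1/\mathrm{poly}$. Both bounds are uniform in $K$. Jensen's and Chebyshev's inequalities show that, given $q_t=q\in\mathsf M_\Theta$,

$$|\hat u_t-\beta\omega_q\tilde v|+|\hat A_t-\beta\omega_q\tilde V|\le\beta\omega_q,\tag{27}$$

except with probability $\mathrm{poly}/n$.

*One step.* Suppose that $q=q_t\in\mathsf K$ and that (27) holds, and let $q^+=q_{t+1}$. Clipping is the Euclidean projection onto a convex set containing $\Sigma$. So the step has length at most $\gamma\beta\omega_q\cdot\mathrm{poly}$, and $q^+\in\mathsf M_\Theta$ if $\gamma\le1/\mathrm{poly}$.

For the rest of this step, evaluate $v,P,V$ at $q^+$, and write the step as $\gamma\beta\omega_q(u,\varepsilon A)$ in the coordinates at $q^+$. By (23), (27) and the regularity bounds, for $\gamma\le1/\mathrm{poly}$,

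$$u=v+O(1),\qquad A=V-G+O(1+|v|).$$

The term $G=G_1-G_2$ comes from clipping. The matrices $G_1,G_2\in\mathcal A$ are positive semidefinite, and their ranges lie in the eigenspaces of $\Sigma^+$ for $B$ and $B^{-1}$ respectively.

Since $B^{-1}I\preceq\Sigma\preceq BI$, we have $\langle G,A\rangle\ge0$. Since $B\ge\kappa$, (17) shows that the quadratic form of $N$ is nonpositive on the first eigenspace and nonnegative on the second. Hence $\langle G,P\rangle\le0$, and

$$|P|\le|P-G|\le|V-G|+|v|^2 .\tag{28}$$

If $\varepsilon$ is a small enough constant, Young's inequality gives

$$u\cdot v+\tfrac\varepsilon2\langle A,V\rangle\ \ge\ u\cdot v+\tfrac\varepsilon2\langle A,V-G\rangle\ \ge\ \tfrac12|v|^2+\tfrac\varepsilon4|V-G|^2-C .$$

By (28), the right side is at least $1$ whenever $\mathcal E(q^+)>C_1$, provided $C_1$ was chosen large enough. In that case we expand $\mathcal D$ at $q^+$, using Lemma 4 and $a'(q^+)\ge1/\Theta$:

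$$\mathcal D(q^+)-\mathcal D(q)\le-\gamma\beta\omega_q/\Theta+(\gamma\beta\omega_q)^2\,\mathrm{poly}\le-\gamma/\mathrm{poly}.$$

Otherwise $\mathcal D(q^+)\le\mathcal D_1$. In both cases $q^+\in\mathsf K$ and

$$\mathcal D(q^+)\le\max\big(\mathcal D_1,\ \mathcal D(q)-\gamma/\mathrm{poly}\big).$$

*Conclusion.* By induction and a union bound, (27) holds for all $t<T$ with probability at least $1-T\,\mathrm{poly}/n\ge1-\delta$. On this event, $\mathcal D(q_T)\le\mathcal D_1$ as soon as $T\ge\mathrm{poly}/\gamma$. We conclude by (26). ∎

### B.6 Proof of Corollary 1

Use Lemma 4 with $\alpha'=\alpha$. To first order, moving $q$ in the direction $(u,A)$ amounts to moving each $z_i$ by $u+Az_i/2$. Differentiating both the samples and the weights, and using (22), we find

$$d\mathcal L_K[u,A]=u\cdot\big(\mathbb E_{\pi_q}\nabla\ell-\beta\omega_q\tilde v\big)+\tfrac12\big\langle A,\ \Pi\,\mathbb E_{\pi_q}[z\nabla\ell^\top]-\beta\omega_q\tilde V\big\rangle .$$

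Apply Theorem 1 and (19) to both $\pi_q$ and $\tilde\pi_q$. At a stationary point, this gives

$$(1-\beta\omega_q)\,v=O(1),\qquad(1-\beta\omega_q)\,V=O(1+|v|).$$

Since $1-\beta\omega_q\ge\alpha$, the quantity $\mathcal E(q)$ is bounded in terms of $\kappa$, $B$ and $\alpha$. Lemma 4 with $q'=q$ completes the proof. ∎
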